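\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Post}{\mathbb{Q}}
\newcommand{\Prior}{\mathbb{P}_H}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
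\newcommand{\model}{\mathfrak{K}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\exc}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}[2]{D_{\operatorname{KL}}(#1\,\|\,#2)}

\title{The Price of Symmetry in PAC-Bayesian Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaging a predictor over group orbits makes it equivariant without increasing its risk, even for non-compact groups and non-invariant data, provided the average is weighted by the true distribution of poses on each orbit. A learner does not know this distribution and typically sees each orbit at most once. We determine what this costs. For every totally bounded model of pose distributions and a general invariant loss, we find the smallest leading constant in a PAC-Bayesian oracle inequality that an equivariant learner can satisfy. It is the supremum of a single-orbit quantity over the finite sets of pose laws that the model shatters. For the squared loss and the cross-entropy this quantity is exactly $1/(1-\eta)$, where $\eta$ is the contraction coefficient of the KL divergence. For the $0$-$1$ loss it is the reciprocal of a Doeblin coefficient. The lower bound holds at every sample size, against a single known hypothesis. Unlabeled data attain the optimal constant for the squared loss, whereas labels can be necessary for the $0$-$1$ loss.
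\end{abstract}

\section{Introduction}

When the labels of a task respect a symmetry, one expects to lose nothing by using a predictor that respects it too. The classical justification is that averaging over the group does not increase the risk, which holds for compact groups and invariant input distributions \citep{lyle,elesedy}. \citet{beck} removed both restrictions. They write an input as a group element, which we call its \emph{pose}, applied to an orbit representative $z$, and they average against the conditional law $\kappa_z$ of the pose. Their operator $\cQ$ increases neither the risk nor the KL term of a PAC-Bayesian bound.

However, $\cQ$ differs from the Haar average in that it depends on the unknown data distribution. It shows that a good equivariant predictor exists, and leaves open whether a learner can find one. If there are many orbits, a sample contains at most one pose from most of them, and the test point usually lies on a new one. We therefore ask: \emph{how much of the guarantee of $\cQ$ survives when the kernel $\kappa$ is only known to lie in a model $\model$?}

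In this work, we answer the question with the exact constant. We call the best factor by which an equivariant learner can match the excess risk of unconstrained hypotheses, up to a uniformly vanishing remainder, the \emph{price} $C_\ell(\model)$. Our main result, Theorem~\ref{thm:main}, states that for totally bounded models
\[
C_\ell(\model)=\sup\{\Gamma_\ell(K): K\text{ is a finite set of pose laws shattered by }\model\}.
\]
Here $K$ is shattered if the model can assign its elements freely, up to arbitrarily small errors, to arbitrarily many orbits. The number $\Gamma_\ell(K)$ is the largest factor by which observing one pose can reduce a Bayes regret. We compute it for the three standard losses (Theorem~\ref{thm:local}). For these losses, equivariance is free for a learner if and only if the model shatters no two distinct pose laws. We also show that averaging itself may have to be abandoned: there are models with price close to one in which every weighted orbit average with weights independent of the hypothesis loses an infinite factor.

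\subsection{Related Work}

The closest positive results concern the population distribution. Besides \citet{beck}, \citet{zhou} symmetrize under non-compact groups by an $L^2$ projection relative to the input law, and note that it cannot increase the squared risk. \citet{christie} average against chosen distributions on non-compact groups in nonparametric regression. \citet{tahmasebi} determine how many group elements are needed to approximate the uniform average.

Several works show that symmetry can hurt on non-invariant data. \citet{lyle} give a counterexample for the uniform average. \citet{lawrence} prove that augmentation and symmetrization can harm ridge regression. They also propose, as a diagnostic, the ratio of the losses obtained without and with pose information; $\Gamma_\ell$ is a worst-case analogue for regrets. \citet{shao} characterize binary PAC learning under invariances, for learners whose output need not be invariant, and prove lower bounds for learners that see only augmented data.

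Our tools have the following sources. Contraction coefficients go back to \citet{ahlswede}; see \citet{polyanskiy}. \citet{ordentlich} proved that they are determined by pairs of inputs, and \citet{makur} study Doeblin coefficients. We use the one-inclusion method \citep{hlw} and shifting \citep{haussler}, in the spirit of their extensions to real-valued, partial and list prediction \citep{bartlett,alon,charikar}. Enumerating the unobserved values on a small sample is an idea of \citet{hopkins}. Our shattered sets are analogues of the independence tuples of \citet{kerr}. Optimal approximation factors and optimal scales have been found in other problems by \citet{bousquet} and \citet{aiyer}.

In contrast to the earlier negative results, our lower bound applies to every learner with equivariant output, even one that sees the original poses, and it is matched by an upper bound for each model. To our knowledge, neither the optimal constant nor the condition for it to equal one was known.

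\subsection{Preliminaries and Notations}

A standard Borel group $\cG$ acts measurably on standard Borel spaces $\cX$, $\cY$ and $\cA$ of inputs, labels and predictions. As in \citet{beck}, the action on $\cX$ is free and has a Borel set $\cZ$ of orbit representatives. Thus every input is uniquely of the form $g\cdot z$. For measurable $f\colon\cX\to\cA$, put
\[
u_f(z,g):=g^{-1}\cdot f(g\cdot z).
\]
Then $f$ is equivariant exactly when $u_f$ does not depend on $g$. A hypothesis class $\cH$ is a measurable space of such functions with jointly measurable evaluation. The loss $\ell\colon\cA\times\cY\to[0,\infty]$ is measurable and invariant, and $\risk(f):=\E[\ell(f(X),Y)]$.

We write $p[\phi]:=\int\phi\,dp$ and $\TV(p,q):=\sup_A|p(A)-q(A)|$. Inside integrals, laws are identified with their densities for a common dominating measure, and $0/0:=0$. We write $[M]:=\{1,\dots,M\}$. We need the following standard oracle inequality.

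\begin{theorem}[{\citealp{catoni}; \citealp[Theorem~4.1]{alquier}}]
\label{thm:gibbs}
Suppose the losses of all hypotheses lie in $[0,B]$, and let $\hat\risk$ be the empirical risk on $n$ i.i.d.\ examples. For $\beta>0$, the Gibbs posterior $\hat\Post\propto e^{-\beta\hat\risk}\,\Prior$ satisfies, for every distribution $\Post$,
\[
\E\,\hat\Post[\risk]\le\Post[\risk]+\frac{\KL{\Post}{\Prior}}{\beta}+\frac{\beta B^2}{8n}.
\]
\end{theorem}

\section{Problem Setup}

We keep the data model of \citet{beck}, and replace convexity of the loss by a rounding condition.

\begin{assumption}
\label{ass:data}
The label is $Y=f^*(X,\Xi)$, where $f^*$ is measurable and equivariant in its first argument and $\Xi$ is independent of $X$. Writing $X=G\cdot Z$, the label $Y_0:=G^{-1}\cdot Y$ lies in a known Borel set $\cY_0$. For every $\eps>0$ there are a finite set $\cA_\eps\subset\cA$, a measurable map $a\mapsto[a]_\eps\in\cA_\eps$ and a finite $B_\eps\ge1$ such that
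\[
\ell([a]_\eps,y)\le\ell(a,y)+\eps\quad(a\in\cA,\ y\in\cY_0),\qquad \ell\le B_\eps\ \text{ on }\cA_\eps\times\cY_0 .
\]
\end{assumption}

\begin{remark}
Assumption~\ref{ass:data} is in force throughout. Our three standard losses satisfy the rounding condition. For the \emph{squared loss}, $\cG$ acts on $\cA=\cY=\R^k$ by isometries and $\cY_0$ is the closed unit ball; apply the projection $\Pi$ onto this ball and round. For the \emph{cross-entropy} and the \emph{$0$-$1$ loss}, $\cY_0=\cY=[k]$ with $k\ge2$, and $\cG$ permutes the classes, possibly trivially. For the cross-entropy, $\cA$ is the simplex; mix slightly with the uniform distribution and round. For the $0$-$1$ loss, $\cA=[k]$.
\end{remark}

Since $Y_0=f^*(Z,\Xi)$, the pose $G$ and the label $Y_0$ are conditionally independent given $Z$. A data distribution is therefore a triple $(\mu,\kappa,\rho)$ with
\[
Z\sim\mu,\qquad (G,Y_0)\mid Z=z\ \sim\ \kappa_z\otimes\rho_z ,
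\]
and every such triple arises from some $f^*$ with uniform noise. Define the regret of a prediction $a$ under a law $\rho$ on $\cY_0$, and the excess risk of $f$, by
\[
r(\rho,a):=\rho[\ell(a,\cdot)]-\inf_{b\in\cA}\rho[\ell(b,\cdot)],\qquad
\exc(f):=\E\,r\big(\rho_Z,u_f(Z,G)\big).
\]
Then $\exc(f)$ is $\risk(f)$ minus the Bayes risk. In this notation the averaging operator of \citet{beck} is $\cQ f(g\cdot z)=g\cdot\kappa_z[u_f(z,\cdot)]$.

A \emph{pose model} $\model$ is a nonempty set of kernels $\kappa$. Nothing is assumed about $\mu$ and $\rho$. An \emph{equivariant learner} knows $\model$, receives a prior $\Prior$ on a class $\cH$ and $n$ i.i.d.\ labeled examples, and returns a distribution $\hat\Post$ on equivariant functions. As with $\cQ f$, these need not lie in $\cH$.

\begin{definition}
A number $C\ge1$ is \emph{achievable} for $\model$ if there are an equivariant learner and a sequence $\eps_n\to0$ such that
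\begin{equation}
\label{eq:oracle}
\E\,\hat\Post[\exc]\le C\,\Post[\exc]+\frac{\KL{\Post}{\Prior}}{\sqrt n}+\eps_n
\end{equation}
for all $n\ge2$, all $\cH$, $\Prior$ and $\Post$, and all data distributions with $\kappa\in\model$. The \emph{price} $C_\ell(\model)\in[1,\infty]$ is the infimum of the achievable numbers.
\end{definition}

\begin{remark}
Without the equivariance constraint, rounding and Theorem~\ref{thm:gibbs} give \eqref{eq:oracle} with $C=1$ for every model. The price thus measures the cost of the constraint alone.
\end{remark}

We first solve the problem on one orbit, where no data are available. We then determine which part of the uncertainty about $\kappa$ can be removed by data.

\section{Symmetry on a Single Orbit}

Let $K$ be a nonempty set of laws on $\cG$. A \emph{task over $K$} is a random pair $\theta=(\rho,p)$ taking finitely many values, where $\rho$ is a law on $\cY_0$ and $p\in K$, together with a pose $G$ that has law $p$ given $\theta$.

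\begin{definition}
The \emph{local price} $\Gamma_\ell(K)$ is the least $C\ge1$ such that
\begin{equation}
\label{eq:local}
\inf_{a\in\cA}\E\,r(\rho,a)\le C\,\E\,r\big(\rho,u(G)\big)
\end{equation}
for every task over $K$ and every measurable $u\colon\cG\to\cA$. It is $\infty$ if there is no such $C$.
\end{definition}

If $K$ is a singleton, then $G$ is independent of $\rho$, so $\Gamma_\ell(K)=1$. In general the answer involves the two quantities
\[
\eta(K):=1-\inf_{p,q\in K}\ \inf_{0<t<1}\int\frac{pq}{tp+(1-t)q},\qquad
\tau_k(K):=\inf_{p_1,\dots,p_k\in K}\int\min_{j}p_j .
\]
The first is the KL contraction coefficient of the channel whose rows are the laws in $K$ \citep{polyanskiy,ordentlich}. The second is the least Doeblin coefficient of $k$ of its rows.

\begin{theorem}
\label{thm:local}
For the squared loss and for the cross-entropy, $\Gamma_\ell(K)=1/(1-\eta(K))$, whatever the value of $k$. For the $0$-$1$ loss with $k$ classes, $\Gamma_\ell(K)=1/\tau_k(K)$.
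\end{theorem}

The proof is in Appendix~\ref{app:local}. Its first part rests on an explicit replacement for $\cQ$.

\subsection{A Nonlinear Symmetrization Operator}

Suppose $\eta:=\eta(K)<1$ and put $\lambda:=\sqrt{\eta/(1-\eta)}$. For bounded measurable $u\colon\cG\to\R$, let $\bar u_p$ and $\sigma_p$ be its mean and standard deviation under $p$, and set
\[
T_K(u):=\tfrac12\Big(\sup_{p\in K}(\bar u_p-\lambda\sigma_p)+\inf_{p\in K}(\bar u_p+\lambda\sigma_p)\Big).
\]
For vector-valued $u$, apply $T_K$ to each coordinate.

\begin{lemma}
\label{lem:center}
For bounded measurable $u\colon\cG\to\R^k$, all $p\in K$ and all $c\in\R^k$,
\[
\|T_K(u)-\bar u_p\|^2\le\lambda^2\,p\big[\|u-\bar u_p\|^2\big]
\qquad\text{and}\qquad
\|T_K(u)-c\|^2\le\frac{p[\|u-c\|^2]}{1-\eta}.
\]
\end{lemma}

\begin{proof}
Both inequalities add over coordinates, so let $k=1$. Fix $p,q\in K$ and $t\in(0,1)$. Put $p_t:=tp+(1-t)q$ and $\Delta:=\bar u_p-\bar u_q$. Since $t(1-t)(p-q)^2=(p-p_t)(p_t-q)$,
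\[
t(1-t)\int\frac{(p-q)^2}{p_t}=1-\int\frac{pq}{p_t}\le\eta .
\]
As in the Hammersley--Chapman--Robbins bound, apply Cauchy--Schwarz to $\Delta=\int(u-p_t[u])(p-q)$. This gives
\[
t(1-t)\Delta^2\le\eta\Var_{p_t}(u)=\eta\big(t\sigma_p^2+(1-t)\sigma_q^2+t(1-t)\Delta^2\big).
\]
Hence $\Delta^2\le\lambda^2\big(\sigma_p^2/(1-t)+\sigma_q^2/t\big)$, and the infimum over $t$ yields $|\Delta|\le\lambda(\sigma_p+\sigma_q)$. The intervals $[\bar u_p-\lambda\sigma_p,\bar u_p+\lambda\sigma_p]$ thus meet pairwise. They therefore have a nonempty intersection, whose midpoint is $T_K(u)$. This proves the first inequality. The second follows from
\[
|T_K(u)-c|^2\le(\lambda\sigma_p+|\bar u_p-c|)^2\le(1+\lambda^2)\big(\sigma_p^2+|\bar u_p-c|^2\big).\qedhere
\]
\end{proof}

\begin{corollary}
\label{cor:operator}
Consider the squared loss, and let $K$ be separable in total variation with $\eta(K)<1$. The operator $\cT f(g\cdot z):=g\cdot T_K(\Pi u_f(z,\cdot))$ returns equivariant functions. Whenever all $\kappa_z$ lie in $K$,
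\[
\cT_*\Post[\exc]\le\frac{\Post[\exc]}{1-\eta(K)}\qquad\text{and}\qquad
\KL{\cT_*\Post}{\cT_*\Prior}\le\KL{\Post}{\Prior}.
\]
\end{corollary}

\begin{proof}
The supremum and infimum can be taken over a countable dense subset of $K$, so $\cT$ is measurable. We have $r(\rho,a)=\|a-c\|^2$, where $c$ is the mean of $\rho$, and $\Pi$ does not increase this regret. Integrate Lemma~\ref{lem:center} for the first inequality. The second is data processing.
\end{proof}

For a singleton $K$, the operator $\cT$ is $\cQ$ preceded by clipping. In general it needs no data.

\section{Symmetry across Orbits}

A model may tie the pose laws of different orbits together, and then data can help. The next definition isolates the uncertainty that persists at every sample size.

\begin{definition}
The model $\model$ \emph{shatters} a nonempty finite set $K$ of laws on $\cG$ if, for all $N\in\mathbb N$ and $\delta>0$, there are distinct $z_1,\dots,z_N\in\cZ$ with the following property. For every $(p_1,\dots,p_N)\in K^N$, some $\kappa\in\model$ satisfies $\TV(\kappa_{z_i},p_i)\le\delta$ for all $i$.
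\end{definition}

\begin{assumption}
\label{ass:model}
The set $\{\kappa_z:\kappa\in\model,\ z\in\cZ\}$ is totally bounded in total variation. For Borel sets of laws $U_1,\dots,U_m$, the set of $(z_1,\dots,z_m)$ such that some $\kappa\in\model$ has $\kappa_{z_i}\in U_i$ for all $i$ is measurable.
\end{assumption}

\begin{remark}
The first condition restricts the range of the kernels and allows any dependence on $z$. It always holds for finite groups. On a locally compact group it holds for the translates of a density by a compact set. The second is the usual regularity condition of learning theory. We allow universally measurable sets and learners, so it holds for Borel-parametrized models and for all our examples.
\end{remark}

We can now state the main result. The supremum of the empty set is taken to be $1$.

\begin{theorem}
\label{thm:main}
Suppose Assumptions~\ref{ass:data} and~\ref{ass:model} hold. Then
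\[
C_\ell(\model)=C^*:=\sup\{\Gamma_\ell(K):\model\text{ shatters }K\}.
\]
More precisely:
\begin{enumerate}
\item[(i)] If $C^*<\infty$, then $C^*$ is achievable.
\item[(ii)] If $1\le C<C^*$, there are a hypothesis $f$ and a number $\gamma>0$ with the following property. For every $n$ and every equivariant learner, which may know $f$, some data distribution with $\kappa\in\model$ has
\[
\E\,\hat\Post[\exc]\ge C\,\exc(f)+\gamma .
\]
\end{enumerate}
Part (ii) does not require Assumption~\ref{ass:model}.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
The learner in (i) does not estimate $\kappa$, which is impossible once a pair is shattered. It guesses the pose laws of a few sampled orbits. From each guess it builds, on every other orbit, a list of candidate laws that is close to a shattered set or to a singleton, and it symmetrizes against that list. A Gibbs posterior then chooses among the guesses.
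\end{remark}

\begin{corollary}
\label{cor:free}
Under the same assumptions, if $\model$ shatters no two distinct laws, then $C_\ell(\model)=1$ for every loss. For each of the three standard losses the converse holds. For the squared loss and the cross-entropy,
\[
C_\ell(\model)=\sup_{\{p,q\}\text{ shattered}}\ \frac1{1-\eta(\{p,q\})},
\]
and this is infinite if and only if $\model$ shatters two mutually singular laws.
\end{corollary}

\begin{proof}
Nonempty subsets of shattered sets are shattered, and for $p\ne q$ we have $\eta(\{p,q\})>0$ and $\tau_k(\{p,q\})<1$. With Theorems~\ref{thm:local} and~\ref{thm:main}, this gives everything except the last claim. Singular pairs have $\eta=1$. Conversely, $\eta(\{p,q\})\le\TV(p,q)$ because $pq/p_t\ge\min(p,q)$. An infinite price thus gives shattered pairs with $\TV\to1$. They lie in the compact closure of the range of $\model$, and any limit pair is shattered and singular.
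\end{proof}

The operator $\cQ$ depends only on the law of the inputs, so it is natural to ask whether labels are needed. The answer depends on the loss.

\begin{theorem}
\label{thm:unlabeled}
(i) For the squared loss, suppose Assumption~\ref{ass:model} holds and $C:=C_\ell(\model)<\infty$. There are a sequence $\eps_n\to0$ and operators $\hat\cT_n$, built from $n$ unlabeled inputs and returning equivariant functions, such that
\[
\E\,\exc(\hat\cT_nf)\le C\,\exc(f)+\eps_n
\]
for all $f$ and all data distributions with $\kappa\in\model$.

(ii) For the binary $0$-$1$ loss there is a model of price $3$ for which no such operators exist with any finite constant, even if they are randomized.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:unlabeled}.
\end{proof}

\subsection{Discussion of our Contribution}

A known kernel shatters no pair, so the constant one of \citet{beck} is the first case of Theorem~\ref{thm:main}. The same constant holds for totally bounded models in which the pose is independent of the orbit, or in which the kernels are uniformly Lipschitz on a totally bounded orbit space. For the squared loss, $\hat\cT_n$ can then take the place of $\cQ$ in their PAC-Bayesian bound. If it is built from an independent unlabeled sample, the pushforward of $\Prior$ is a valid prior known to the learner, and the KL term does not increase. Once a pair is shattered, no equivariant learner retains the constant one.

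The price is a worst case over label distributions and competing hypotheses, and does not rule out gains from equivariance on a particular task. We do not optimize the remainder $\eps_n$, and the general learner is not computationally efficient. Total boundedness cannot simply be dropped from part (i). For example, let $\cG=\mathbb Z$ act trivially on labels, let $\cZ=\mathbb N$, and allow all kernels with $\kappa_z\in\{\delta_{2z},\delta_{2z+1}\}$. No set is shattered. Yet the model shatters $\{\delta_0,\delta_1\}$ after a change of representatives, so its price is infinite for the standard losses.

\section{Analysis of Examples}

We evaluate the price for three kinds of groups. The orbit space is $\cZ=[0,1]$ and the action on labels is trivial. Table~\ref{tab:examples} collects the results.

\begin{table}[h]
\centering
\caption{Prices of the three models below. Here $\xi$ is standard normal with distribution function $\Phi$.}
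\label{tab:examples}
\medskip
\begin{tabular}{lcc}
\toprule
Model & Squared loss, cross-entropy & Binary $0$-$1$ loss\\
\midrule
One missing pose & $(|\cG|-1)/(|\cG|-2)$ & $(|\cG|-1)/(|\cG|-2)$\\
Translations, offset at most $a$ & $e^{a^2/2}/\E[\operatorname{sech}(a\xi)]$ & $1/(2\Phi(-a))$\\
Lorentz group, rapidity at most $a$ & $\ge\sinh(2a)/(2a)$ & $\ge\sinh(2a)/(2a)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{One missing pose.}
Let $3\le|\cG|<\infty$. On each orbit an arbitrary pose $s_z$ never occurs and the others are equally likely. The set of all these laws is shattered. Any two of them agree on their common support, which has mass $(|\cG|-2)/(|\cG|-1)$. This gives the first row, and the price tends to one as the group grows.

Now consider any weighted orbit average whose weights sum to one and may depend on $z$ and on the labeled sample, but not on $f$. Use the scalar squared loss with $Y=0$. Let $\mu$ be uniform on many orbits, draw the $s_z$ independently and uniformly, and put $f(g\cdot z)=\mathbf 1\{g=s_z\}$. Then $\exc(f)=0$. On an unsampled orbit the average of $f$ is the weight of $s_z$, which has mean $1/|\cG|$. Its expected regret there is at least $|\cG|^{-2}$. So no such average attains any finite constant, whereas Corollary~\ref{cor:operator} attains the optimal one.

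\paragraph{Translations.}
Let $\cG=\R^d$ and $\kappa_z=\mathcal N(\psi(z)+b(z),I)$. Here $\psi$ is any $L$-Lipschitz function bounded by $L$, and $b$ is any measurable function with $\|b\|\le a$. A large set of representatives contains two that are close, so the means of a shattered pair differ by at most $2a$. Taking $\psi=0$ shows that the distance $2a$ is attained. For such a pair, $\int pq/p_t$ is convex in $t$ and symmetric about $1/2$. Its minimum is
\[
\int\frac{2pq}{p+q}=e^{-a^2/2}\,\E[\operatorname{sech}(a\xi)],\qquad\text{while}\qquad\int\min(p,q)=2\Phi(-a).
\]
Both decrease in $a$, which gives the second row. The price does not depend on $L$, although the local price of the whole range of the model tends to infinity with $L$.

\paragraph{Lorentz transformations.}
For translations, replacing $I$ by $\sigma^2I$ and letting $\sigma\to\infty$ drives the price to one. No choice of noise does this on $\cG=\operatorname{SO}^+(1,3)$. Fix any law with a Haar density $\phi^2$, where $\phi\ge0$, and let each $\kappa_z$ be an arbitrary left translate of it by a transformation of rapidity at most $a>0$.

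Let $b_s$ be the boost of rapidity $s$ along a fixed axis. We use Harish-Chandra's bound: every left $\operatorname{SO}(3)$-invariant $v\in L^2(\cG)$ satisfies $|\langle b_sv,v\rangle|\le\|v\|^2s/\sinh s$ \citep{cowling}. Apply it with $s=2a$ to the rotation average of $\phi$. It gives rotations $R,R'$ with $\langle b_aR\phi,b_{-a}R'\phi\rangle\le2a/\sinh(2a)$. The two corresponding laws form a shattered pair, and this inner product is $\int\sqrt{pq}$. The third row follows from $\min(p,q)\le2pq/(p+q)\le\sqrt{pq}$.

\section{Conclusion}

We have determined the optimal leading constant for equivariant learners that know the pose distribution only up to a totally bounded model. The model enters through the sets of pose laws it shatters, and the loss through a single-orbit quantity. The optimal remainder, and a characterization for models that are not totally bounded for any choice of representatives, remain open.

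\appendix

\section{Appendix: Proof of Theorem~\ref{thm:main}}
\label{app:main}

The upper bound has four steps. We discretize the pose laws, predict a list of them on each orbit, symmetrize against the list, and aggregate. The lower bound comes last.

\subsection{Discretizing the Pose Laws}

Let $\cP$ be the closure of $\{\kappa_z:\kappa\in\model,\ z\in\cZ\}$ in total variation. This metric is complete, so $\cP$ is compact. Given a partition of $\cP$ into nonempty Borel cells $U_1,\dots,U_M$, let $c_\kappa(z)$ be the index of the cell containing $\kappa_z$. This is measurable in $z$, because $\TV(\kappa_z,p)$ is a supremum over a countable algebra and $\cP$ is separable.

For $J\subset[M]$ with $|J|\ge2$, let $d_J$ be the supremum of the sizes of finite sets $W\subset\cZ$ such that every element of $J^W$ is the restriction of some $c_\kappa$. Call $J$ \emph{rich} if $d_J=\infty$ and \emph{poor} otherwise. Put $D:=\sum_{J\text{ poor}}d_J<\infty$.

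\begin{lemma}
\label{lem:cells}
For every $\delta>0$ there is a partition into cells of diameter at most $\delta$ with the following property. For each rich $J$ there is a shattered set $K_J$ such that every law in $\bigcup_{j\in J}U_j$ is within $\delta$ of $K_J$.
\end{lemma}

\begin{proof}
Suppose not. Then there are partitions whose mesh tends to zero, and a rich set $J_i$ in the $i$-th partition, for which no such shattered set exists. Let $V_i$ be the closure of the union of the cells of $J_i$. As $\cP$ is compact, we may pass to a subsequence along which $V_i$ converges in Hausdorff distance to a nonempty compact set $V$. Let $K\subset V$ be a finite $\delta/2$-net of $V$. For large $i$, every point of $V_i$ is within $\delta$ of $K$.

To reach a contradiction, we show that $K$ is shattered. Fix $N$ and $\delta'>0$. For large $i$, each $p\in K$ has an index $j(p)\in J_i$ whose entire cell is within $\delta'$ of $p$. Since $J_i$ is rich, there are $N$ representatives on which every pattern $(j(p_1),\dots,j(p_N))$ is realized by some $\kappa\in\model$. This is the required property.
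\end{proof}

Fix such a partition. For $J=\{j\}$, let $K_J$ consist of one law from $U_j$, and let $K_\emptyset$ be any singleton. Then, for every $L\subset[M]$ that is not poor,
\begin{equation}
\label{eq:KL}
\Gamma_\ell(K_L)\le C^*,\qquad\text{and}\qquad c_\kappa(z)\in L\ \Longrightarrow\ \min_{p\in K_L}\TV(\kappa_z,p)\le\delta .
\end{equation}

\subsection{Predicting a List of Pose Laws}

Let $J$ and $W$ be finite, with $s:=|J|\ge2$. A \emph{line} in direction $i\in W$ is a set of $s$ points of $J^W$ that agree outside coordinate $i$. It is \emph{full} for $F\subset J^W$ if it is contained in $F$. The next lemma is the one-inclusion bound for lines, and we include the shifting proof.

\begin{lemma}
\label{lem:lines}
Suppose no projection of $F\subset J^W$ to $d+1$ coordinates is onto. Then each full line can be assigned to one of its points so that no point receives more than $d$ lines.
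\end{lemma}

\begin{proof}
By Hall's theorem, it suffices to show that every $F'\subset F$ has at most $d|F'|$ full lines. Identify $J$ with $\{0,\dots,s-1\}$. A shift in direction $i$ moves the points of $F'$ on each line of direction $i$ to the lowest positions of that line. It preserves $|F'|$ and the number of full lines in direction $i$.

A shift does not decrease the number of full lines in a direction $j\ne i$. Indeed, if an $(i,j)$-plane has $l$ full lines in direction $j$, then each of its lines in direction $i$ has at least $l$ points. After the shift, the lowest $l$ lines in direction $j$ are full.

A shift also creates no new surjective projection. Projections omitting $i$ are unchanged. Suppose the projection to $I\ni i$ is onto after the shift. Every pattern on $I\setminus\{i\}$ then occurs at a point with $i$-th coordinate $s-1$. The line through that point in direction $i$ was full before the shift, so the projection was already onto.

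Each nontrivial shift decreases the sum of all coordinates, so repeated shifting ends in a downward closed set. There, a full line is determined by its top point and a coordinate at which this point equals $s-1$. No point has $d+1$ such coordinates, since the projection to them would be onto. This gives at most $d|F'|$ full lines.
\end{proof}

\begin{lemma}
\label{lem:list}
There is a measurable rule assigning to $z_1,\dots,z_m\in\cZ$, $w\in[M]^m$ and $z\in\cZ$ a list $L_w(z)\subset[M]$ that is never poor, with the following property. If $Z_1,\dots,Z_m,Z$ are i.i.d., $\kappa\in\model$ and $w^*:=(c_\kappa(Z_i))_{i\le m}$, then
\[
\mathbb P\big(c_\kappa(Z)\notin L_{w^*}(Z)\big)\le\frac{D}{m+1}.
\]
\end{lemma}

\begin{proof}
For each poor $J$ and finite $W\subset\cZ$, let $F_{J,W}:=\{c_\kappa|_W:\kappa\in\model\}\cap J^W$. Lemma~\ref{lem:lines} applies with $d=d_J$. Order $W$ by a fixed Borel linear order, and choose the first valid assignment in a fixed enumeration.

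If $w$ gives two values to a repeated point, return the empty list. Otherwise, if $z=z_i$ for some $i$, return $\{w_i\}$. In the remaining case, each poor $J$ marks one of its elements as follows. Put $W:=\{z\}\cup\{z_i:w_i\in J\}$. The values $w_i$ determine a line of $J^W$ in direction $z$. If this line is full for $F_{J,W}$, take the point to which it is assigned. If it is not, take its first point outside $F_{J,W}$. Mark the $z$-coordinate of the chosen point. Let $L_w(z)$ be the set of unmarked indices. It omits an element of every poor set, so it is not poor. The rule is measurable by Assumption~\ref{ass:model}.

For the error bound, fix $z_1,\dots,z_{m+1}$ and $\kappa$. Use each $z_i$ in turn as the query, with the true values $c_\kappa$ at the other points. Suppose $J$ marks $c_\kappa(z_i)$. Then $z_i$ occurs only once and $c_\kappa(z_i)\in J$. Hence the set used is $W=\{z_j:j\le m+1,\ c_\kappa(z_j)\in J\}$, which does not depend on $i$, and the chosen point is $c_\kappa|_W$. This point belongs to $F_{J,W}$, so the line in direction $z_i$ is full and is assigned to it. That happens for at most $d_J$ indices $i$. The rule does not depend on the order of its $m$ pairs, so summing over $J$ and using exchangeability completes the proof.
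\end{proof}

\subsection{Symmetrizing against a List}

\begin{lemma}
\label{lem:rule}
Let $K$ be finite with $\Gamma_\ell(K)\le C<\infty$, and let $\eps>0$. For each measurable $u\colon\cG\to\cA_\eps$ there is a distribution $\nu_{K,u}$ on $\cA_\eps$ such that
\[
\nu_{K,u}[r(\rho,\cdot)]\le C\,p[r(\rho,u)]+2\eps\qquad\text{for all }\rho\text{ and all }p\in K.
\]
It can be chosen as a Borel function of the vector of laws $(u_*p)_{p\in K}$.
\end{lemma}

\begin{proof}
Consider the game in which one player picks $a\in\cA_\eps$, the other picks $(\rho,p)$, and the first pays $r(\rho,a)-C\,p[r(\rho,u)]$. The payoff is bounded. A finitely supported mixed strategy of the second player is a task over $K$. By \eqref{eq:local} and rounding, some $a\in\cA_\eps$ pays at most $\eps$ against it. By the minimax theorem, for every finite set of pairs $(\rho,p)$, some distribution on $\cA_\eps$ pays at most $\eps$ against each of them. By compactness of the simplex, one distribution does so against all pairs.

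The payoff depends on $u$ only through $(u_*p)_{p\in K}$. Split the finite product of simplices containing this vector into finitely many Borel pieces, on each of which every component varies by at most $\eps/(CB_\eps)$ in total variation. On each piece that is attained by some $u$, use the distribution of one fixed such $u$. This costs at most a further $\eps$.
\end{proof}

\subsection{The Upper Bound}

Let $C:=C^*<\infty$. Fix $\eps>0$, put $B:=B_\eps$ and $\delta:=\eps/B$, and take the partition of Lemma~\ref{lem:cells}. Use the representatives of the first $m<n$ examples in Lemma~\ref{lem:list}.

For $f\in\cH$, $w\in[M]^m$ and $\omega\in[0,1]$, define an equivariant hypothesis by $h_{f,w,\omega}(g\cdot z):=g\cdot a$. Here $a$ is the $\omega$-quantile, for a fixed order on $\cA_\eps$, of $\nu_{K,u}$ with
\[
K=K_{L_w(z)}\qquad\text{and}\qquad u=[u_f(z,\cdot)]_\eps .
\]
This family is jointly measurable by Fubini's theorem, and its losses lie in $[0,B]$.

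Let $(\mu,\kappa,\rho)$ be the data distribution. If $c_\kappa(z)\in L_w(z)$, then \eqref{eq:KL} provides $p\in K$ within $\delta$ of $\kappa_z$. Lemma~\ref{lem:rule} gives
\[
\int_0^1r\big(\rho_z,h_{f,w,\omega}(z)\big)\,d\omega
\le C\,p[r(\rho_z,u)]+2\eps
\le C\Big(\kappa_z\big[r(\rho_z,u_f(z,\cdot))\big]+\eps+B\delta\Big)+2\eps .
\]
Otherwise the left side is at most $B$. By Lemma~\ref{lem:list},
\begin{equation}
\label{eq:guess}
\E\int_0^1\exc(h_{f,w^*,\omega})\,d\omega\le C\,\exc(f)+4C\eps+\frac{BD}{m+1}.
\end{equation}

Give $(f,w,\omega)$ the prior $\Prior\otimes\operatorname{Unif}([M]^m)\otimes\operatorname{Unif}[0,1]$. The learner returns the Gibbs posterior on the remaining $n-m$ examples, with $\beta=\sqrt n$. Conditionally on the first $m$ examples, apply Theorem~\ref{thm:gibbs} to the distribution $\Post\otimes\delta_{w^*}\otimes\operatorname{Unif}[0,1]$. Its divergence from the prior is $\KL{\Post}{\Prior}+m\log M$. Subtracting the Bayes risk and using \eqref{eq:guess},
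\[
\E\,\hat\Post[\exc]\le C\,\Post[\exc]+\frac{\KL{\Post}{\Prior}}{\sqrt n}
+4C\eps+\frac{BD}{m+1}+\frac{m\log M}{\sqrt n}+\frac{B^2\sqrt n}{8(n-m)} .
\]
The numbers $B$, $D$ and $M$ depend only on $\eps$, the loss and $\model$. With $m=\lfloor n^{1/4}\rfloor$, the last three terms tend to zero for each fixed $\eps$. Letting $\eps$ tend to zero sufficiently slowly with $n$ proves (i).

\subsection{The Lower Bound}

Let $1\le C<C^*$. There are a shattered set $K$, a task over $K$ and a map $u$ such that
\[
r_0:=\inf_a\E\,r(\rho,a)>C\,r_1,\qquad r_1:=\E\,r(\rho,u(G)).
\]
Rounding $u$ finely preserves the strict inequality, so we may assume $r(\rho,u(g))\le B$ for a finite $B$. Put $f(g\cdot z):=g\cdot u(g)$ and $\gamma:=(r_0-Cr_1)/2$.

Fix $n$, a learner, and $\eps,\delta>0$. For $N>n$, take $z_1,\dots,z_N$ from the definition of shattering, and let $\mu$ be uniform on them. Draw independent copies $\theta_i=(\rho_i,p_i)$ of the task. Let $P_\theta$ be the data distribution with label law $\rho_i$ and pose law $p_i$ at $z_i$. Let $P'_\theta$ have the same label laws and a kernel in $\model$ that is within $\delta$ of $p_i$ at each $z_i$. Averaged over $\theta$, the excess risk of $f$ under $P'_\theta$ is at most $r_1+B\delta$.

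An equivariant $h$ has excess risk $\frac1N\sum_ir(\rho_i,h(z_i))$ under both distributions. This is at least $S_\theta(h)-\eps$, where
\[
S_\theta(h):=\frac1N\sum_{i=1}^Nr\big(\rho_i,[h(z_i)]_\eps\big)\in[0,B_\eps].
\]
Suppose first that the sample comes from $P_\theta$. Given the sample, each $\theta_i$ with $z_i$ unsampled still has its original law. The corresponding regret therefore has conditional expectation at least $r_0$, so $\E\,\hat\Post[S_\theta]\ge(1-n/N)r_0$. Sampling from $P'_\theta$ instead changes the law of the sample by at most $n\delta$ in total variation. Hence, under $P'_\theta$ and on average over $\theta$,
\[
\E\,\hat\Post[\exc]-C\,\exc(f)\ge(1-n/N)\,r_0-\eps-n\delta B_\eps-C(r_1+B\delta).
\]
Choose $\eps$ small, then $\delta$ small and $N$ large, so that the right side is at least $\gamma$. Some value of $\theta$ then gives the distribution required in (ii). Finally, (ii) contradicts \eqref{eq:oracle} with $\Post=\Prior=\delta_f$, so $C$ is not achievable. \qed

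\section{Appendix: Proof of Theorem~\ref{thm:local}}
\label{app:local}

Write $\eta:=\eta(K)$. For the upper bounds we may assume that the claimed value is finite.

\paragraph{Squared loss.}
Here $r(\rho,a)=\|a-c\|^2$, where $c$ is the mean of $\rho$. By Lemma~\ref{lem:center}, the choice $a=T_K(\Pi u)$ gives \eqref{eq:local} with $C=1/(1-\eta)$.

Conversely, fix $p,q\in K$ and $t\in(0,1)$. Let $b$ be a Bernoulli variable with mean $t$. Let the pose have law $p$ if $b=1$ and $q$ otherwise, and let the label be $b$ times a unit vector. The least expected regrets without and with the pose are
\begin{equation}
\label{eq:twopoint}
\Var(b)=t(1-t)\qquad\text{and}\qquad\E\Var(b\mid G)=t(1-t)\int\frac{pq}{p_t}.
\end{equation}
So every $C$ satisfying \eqref{eq:local} has $C\int pq/p_t\ge1$. Taking the infimum gives $C(1-\eta)\ge1$.

\paragraph{Cross-entropy.}
Here $r(\rho,a)=\KL{\rho}{a}$. Given $\theta$, draw $Y\sim\rho$ independently of $G$. The best predictions are the law of $Y$ and its conditional law given $G$. The least expected regrets are thus the mutual informations
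\[
I(\theta;Y)\qquad\text{and}\qquad I(\theta;Y\mid G)=I(\theta;Y)-I(G;Y).
\]
The upper bound is therefore the strong data processing inequality $I(G;Y)\le\eta\,I(\theta;Y)$, whose derivation we recall.

The squared-loss bound shows, after scaling, that $\Var(\E[c(\theta)\mid G])\le\eta\Var(c(\theta))$ for every law $\pi$ of $\theta$ and every real function $c$. Taking $c=d\pi'/d\pi$ shows that the channel from $\theta$ to $G$ contracts the $\chi^2$-divergence by the factor $\eta$. The identity
\[
\KL{\pi'}{\pi}=\int_0^1\chi^2\big(\pi'\,\|\,(1-s)\pi'+s\pi\big)\frac{ds}{s}
\]
\citep{nishiyama} and linearity of the channel give the same contraction for the KL divergence. Apply it with $\pi'$ the law of $\theta$ given $Y=y$, and average over $y$.

For the lower bound, use the two-point task above, with a label supported on two classes and equal to the first with probability $\frac12+sb$. Uniformly for $x,x'\in[0,1]$, the divergence between Bernoulli laws with means $\frac12+sx$ and $\frac12+sx'$ is $2s^2(x-x')^2+O(s^3)$. The two least expected regrets are thus $2s^2$ times those in \eqref{eq:twopoint}, up to $O(s^3)$. Letting $s\to0$ gives $C(1-\eta)\ge1$ again.

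\paragraph{$0$-$1$ loss.}
For $u\colon\cG\to[k]$, put $b_a:=\inf_{p\in K}p(u=a)$. For any $p_1,\dots,p_k\in K$ we have $\sum_ap_a(u=a)\ge\int\min_jp_j$, so $\sum_ab_a\ge\tau_k(K)$. The distribution $\nu(a):=b_a/\sum_{a'}b_{a'}$ therefore satisfies $\nu\le u_*p/\tau_k(K)$ for every $p\in K$. Since regrets are nonnegative, drawing $a\sim\nu$ gives \eqref{eq:local} with $C=1/\tau_k(K)$.

Conversely, fix $p_1,\dots,p_k\in K$ and draw $j$ uniformly from $[k]$. Let the pose have law $p_j$, and let $\rho$ be uniform on $[k]\setminus\{j\}$. Then $r(\rho,a)=\mathbf 1\{a=j\}/(k-1)$. The least expected regrets without and with the pose are $\frac1{k(k-1)}$ and $\frac1{k(k-1)}\int\min_jp_j$. Hence $C\tau_k(K)\ge1$. \qed

\section{Appendix: Proof of Theorem~\ref{thm:unlabeled}}
\label{app:unlabeled}

\paragraph{Part (i).}
We select the guess $w$ by fitting the predictions of $f$ in place of the labels. Fix $\delta>0$, and take the partition and lists of Lemmas~\ref{lem:cells} and~\ref{lem:list}. Put
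\[
u_z:=\Pi u_f(z,\cdot),\qquad \bar u(z):=\kappa_z[u_z],\qquad v(z):=\kappa_z\big[\|u_z-\bar u(z)\|^2\big],\qquad V:=\mu[v].
\]
For $a\colon\cZ\to\R^k$, define
\[
\mathcal D(a):=\E\|a(Z)-u_Z(G)\|^2=\|a-\bar u\|_{L^2(\mu)}^2+V .
\]
The candidates are $a_w(z):=\Pi T_K(u_z)$ with $K=K_{L_w(z)}$. Let $\hat a$ be the first candidate minimizing the empirical version of $\mathcal D$ on the last $n-m$ inputs, and set $\hat\cT_nf(g\cdot z):=g\cdot\hat a(z)$.

Suppose $c_\kappa(z)\in L_w(z)$, and take $p\in K$ within $\delta$ of $\kappa_z$. By \eqref{eq:KL} and Theorem~\ref{thm:local}, the multiplier in $T_K$ has $1+\lambda^2\le C$. The first inequality of Lemma~\ref{lem:center}, which survives the projection $\Pi$, gives
\[
p\big[\|a_w(z)-u_z\|^2\big]\le C\,p\big[\|u_z-p[u_z]\|^2\big]\le C\,p\big[\|u_z-\bar u(z)\|^2\big].
\]
All integrands lie in $[0,4]$, so $\kappa_z[\|a_w(z)-u_z\|^2]\le Cv(z)+8C\delta$. Lemma~\ref{lem:list} and Hoeffding's maximal inequality for $M^m$ candidates now give $\E\,\mathcal D(\hat a)\le CV+\zeta$, where
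\[
\zeta:=8C\delta+\frac{4D}{m+1}+4\sqrt{\frac{m\log M}{2(n-m)}} .
\]
Equivalently, $\E\|\hat a-\bar u\|^2_{L^2(\mu)}\le(C-1)V+\zeta$.

Let $c(z)$ be the mean of $\rho_z$, and put $b:=\|\bar u-c\|_{L^2(\mu)}$. The clipped hypothesis has excess risk $V+b^2\le\min\{\exc(f),4\}$. By the Minkowski and Cauchy--Schwarz inequalities,
\[
\sqrt{\E\,\exc(\hat\cT_nf)}\le\sqrt{(C-1)V}+b+\sqrt\zeta\le\sqrt{C(V+b^2)}+\sqrt\zeta .
\]
Hence $\E\,\exc(\hat\cT_nf)\le C\,\exc(f)+4\sqrt{C\zeta}+\zeta$. Take $m=\lfloor n^{1/3}\rfloor$ and let $\delta$ tend to zero sufficiently slowly.

\paragraph{Part (ii).}
Let $\cG=\mathbb Z/2=\{0,1\}$ act trivially on the labels $\{0,1\}$, and let $\cZ=\mathbb N$. For $j\in\{0,1\}$, let $K^j:=\{\delta_j,\ \frac13\delta_j+\frac23\delta_{1-j}\}$. Let $\model$ consist of the kernels with all values in $K^0$ and those with all values in $K^1$. The shattered sets are the nonempty subsets of $K^0$ and of $K^1$. Since $\tau_2(K^j)=1/3$, the price is $3$.

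Let $\mu$ be uniform on $N$ orbits, and draw $j$ uniformly. Independently for each orbit, with probability $1/4$ give it pose $j$ and label $j$ surely. Otherwise give it the second law of $K^j$ and a fair label. The hypothesis $f(g\cdot z)=g$ always has zero excess risk.

Condition on the event that the $n$ sampled orbits and the test orbit are distinct. The sampled poses are then independent fair bits for both values of $j$, because $\frac14+\frac34\cdot\frac13=\frac12$. An invariant prediction built from $f$ and the unlabeled sample is therefore independent of $j$ and of the type of the test orbit. Its expected regret is $\frac14\cdot\frac12$. Letting $N\to\infty$ shows that the worst-case expected excess risk is at least $1/8$ for every $n$, while $\exc(f)=0$. \qed

\end{document}
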